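# A Clock and the Cumulated Reward Suffice for Asymptotically Optimal Fair Reinforcement Learning in Weakly Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair reinforcement learning (RL) methods often append the cumulated vector reward to the state and then train a policy for one environment. We show that, in the long run, this augmentation and a clock can replace training. Given finite state and action sets and a Lipschitz concave social welfare function (SWF), we construct *one* deterministic function of the state, the time and the undiscounted cumulated reward. It almost surely attains the optimal long-run welfare in *every* weakly communicating environment with rewards in $[0,1]^D$. Moreover: (1) For generalized Gini SWFs with any importance weights, and for $C^2$ SWFs with negative definite Hessian, its regret is $O(\sqrt t\log^2t)$ after an environment-dependent burn-in; (2) In finite partially observable environments, it asymptotically matches every stationary stochastic policy that induces a single recurrent class; (3) For Gini SWFs, no policy of this form has regret $o(\sqrt t)$ in all environments, and the worst-case regret is exponential in the number of states. For one user and bounded bias span, we determine the exponent.

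## 1 Introduction

We consider an agent whose decisions affect several users, some of whom may have priority. Yu *et al.* [2023] model this situation by maximizing an SWF with importance weights. Their main algorithmic proposal is to let the policy observe the reward that each user has received so far. They report that the resulting methods are fairer, do well in a partially observable domain, and react quickly when the environment changes.

These findings raise the question of how much the augmented state can do. It is usually viewed as a ledger, which tells a trained policy who has been underserved. It seems useless for *learning*, since it does not record which actions earned the rewards.

We prove that it is enough for learning, once the time is also observed. A single fixed policy on the augmented state is asymptotically optimal in all weakly communicating environments. It keeps no value table, visit count or record of past actions, and it does not randomize.

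**Contributions** We state this guarantee in Section 4. It comes with regret $O(\sqrt t\log^2 t)$, after a burn-in, for the weighted Gini family and for weighted additive SWFs with strictly negative curvature. The construction (Section 5) steers the cumulated reward so that its value encodes which controller works. The analysis (Section 6) also covers partial observability and the price of having no other memory. With one state and one user, this price is at most a factor $O(\sqrt{\log t})$ in minimax regret. With many states it is exponential.

## 2 Related Work

Fair optimization in deep RL was studied by Siddique *et al.* [2020] and extended to preferential treatment by Yu *et al.* [2023]. Conditioning on accrued rewards is a common technique [Geibel, 2006; Fan *et al.*, 2023; Siddique *et al.*, 2026]. Vamplew and Foale [2026] point out that it requires observing rewards after deployment. In these works, the policy is fitted to a given environment. Approachability strategies [Blackwell, 1956] also depend only on the average payoff, but they know the game.

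Regret of order $\sqrt t$, up to logarithms, is known for concave objectives in bandits [Agrawal and Devanur, 2014; Busa-Fekete *et al.*, 2017] and for smooth ones in communicating MDPs [Cheung, 2019]. These algorithms store statistics for every action, and their constants are much better than ours. Small-memory bandit algorithms [Cover, 1968; Liau *et al.*, 2018] have registers that they can overwrite freely. Our agent has no such register.

Several of our ingredients have ancestors. Cycling through a countable list of controllers until one performs well is used in adaptive control [Mårtensson, 1985] and in general RL [Ryabko and Hutter, 2008]. Ambitious aspiration levels appear in [Gilboa and Schmeidler, 1996]. Controls that are periodic in a combination of time and the objective appear in extremum seeking [Scheinker and Krstić, 2014]. Time sharing between stationary policies is classical [Altman and Shwartz, 1993]. To our knowledge, neither a universal policy on the augmented state nor our lower bounds were known.

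## 3 Background

**Notations** $\Delta_D$ is the probability simplex of $\mathbb R^D$ and $\|\cdot\|$ is the maximum norm. Unless stated otherwise, constants $C,C_1,\dots$ may depend on the environment and the SWF, but not on time.

### 3.1 Sequential Decision-Making

A multiobjective Markov decision process (MOMDP) has finite sets $\mathcal S$ and $\mathcal A$ of states and actions. At time $t\ge0$, the agent plays $a_t$ in state $s_t$. The pair $(r_t,s_{t+1})$, with $r_t\in[0,1]^D$, is then drawn from a law that depends only on $(s_t,a_t)$. We write $\bar r$ for the mean reward, $P$ for the transition model, and
$$R_t=\sum_{\tau<t}r_\tau,\qquad x_t=R_t/t .$$
The MOMDP is *weakly communicating* if it consists of a set of mutually reachable states and a set of states that are transient under every stationary policy.

A distribution $z$ on $\mathcal S\times\mathcal A$ is *invariant* if $\sum_az(s',a)=\sum_{s,a}z(s,a)P(s'|s,a)$ for all $s'$. Let $\mathcal V$ be the polytope of vectors $\sum z(s,a)\bar r(s,a)$ with $z$ invariant.

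A stationary policy is *unichain* if it induces a single recurrent class. A deterministic unichain policy $\pi$ has a gain $g\in\mathcal V$ and a bias $b:\mathcal S\to\mathbb R^D$ such that [Puterman, 1994]
$$g+b(s)=\bar r(s,\pi(s))+\sum_{s'}P(s'|s,\pi(s))\,b(s').\tag{1}$$

### 3.2 Fairness

Here an *SWF* is a concave 1-Lipschitz function $\psi:[0,1]^D\to[0,1]$. Every Lipschitz concave function takes this form after a positive affine transformation. Two classes correspond to the two families of Yu *et al.* [2023].

**Polyhedral SWFs** These are the functions $\psi(y)=\min_i\omega_i\cdot y$ with finitely many $\omega_i\in\Delta_D$. The weighted Gini function $\mathrm{G^3F}_{p,w}$ is polyhedral for all importance weights $p$ and decreasing $w$. Indeed, it is concave [Ogryczak and Śliwiński, 2010; Yu *et al.*, 2023, Lemma 1], and it is a weighted average on each of the $D!$ cones where the order of the coordinates is fixed.

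**Curved SWFs** These are the $C^2$ SWFs whose Hessian is negative definite on $[0,1]^D$. They include $\sum_ip_iU(y_i)$ with all $p_i>0$, $U\in C^2$ and $U''<0$. After rescaling, this covers weighted $\alpha$-fairness with rewards in a compact subinterval of $(0,\infty)$.

Our benchmark is $\psi^*=\max_{y\in\mathcal V}\psi(y)$, attained at some $\mu^*$. We need two standard facts.

**Lemma 1.** *In a weakly communicating MOMDP:*

*(a) There are deterministic unichain policies $\pi_1,\dots,\pi_K$ with gains $g_k$, and $q\in\Delta_K$ with positive entries, such that $\mu^*=\sum_kq_kg_k$.*

*(b) There is $\lambda^*$, equal to $\nabla\psi(\mu^*)$ if $\psi$ is curved, such that $\psi(y)\le\psi^*+\lambda^*\cdot(y-\mu^*)$ on $[0,1]^D$ and $\lambda^*\cdot(y-\mu^*)\le0$ on $\mathcal V$. Under any policy, $\lambda^*\cdot(R_t-t\mu^*)$ is at most a constant plus a zero-mean martingale with bounded increments.*

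*Proof.* (a) Let $z$ be invariant with mean reward $\mu^*$. In each state of positive mass, pick an action of positive mass. These states are closed under these actions, so they contain a recurrent class. Subtract from $z$ the largest possible multiple of the stationary distribution of this class, and repeat. The support shrinks each time, so $z$ is a convex combination of such distributions. By weak communication, each class is reachable from every state. Outside the class, choose actions that reduce the distance to it with positive probability. The resulting policy is unichain.

(b) The vector $\lambda^*$ is given by the optimality condition for concave maximization. Linear programming duality yields $b:\mathcal S\to\mathbb R$ with
$$\lambda^*\cdot\bar r(s,a)+\sum_{s'}P(s'|s,a)b(s')-b(s)\le\lambda^*\cdot\mu^*\quad\text{for all }s,a.$$
Sum this inequality along the trajectory. □

By (b), every policy satisfies $\limsup_t\psi(x_t)\le\psi^*$ almost surely, even if it knows the model and the whole history.

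## 4 Problem Statement and Discussions

An *augmented policy* chooses $a_t$, possibly at random, as a function of $(s_t,t,R_t)$. Its input is the augmented state of Yu *et al.* [2023] without discounting, plus a clock. We ask whether one augmented policy can be optimal in all environments.

Let $Y_t=t\psi(x_t)$. The *regret* is $t\psi^*-Y_t$. By concavity and the Lipschitz property, for $1\le u\le v$ and $y\in[0,1]^D$,
$$Y_v\ge Y_u+(v-u)\psi(y)-\|R_v-R_u-(v-u)y\|.\tag{2}$$
Taking $v=u+1$ and $y=r_u$ shows that $Y_t$ is nondecreasing.

**Difficulties** The agent can modify $R_t$ only by collecting rewards, which are noisy and on which it is judged. Furthermore, fairness requires mixing the policies of Lemma 1 in proportions that depend on the unknown model. Every switch between these policies may waste reward.

### 4.1 Theoretical Discussion

**Theorem 1.** *Fix $\mathcal S$, $\mathcal A$, $D$ and an SWF $\psi$. There is a deterministic augmented policy $\sigma^*$ such that, in every weakly communicating MOMDP and from every initial state:*

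*(a) $\psi(x_t)\to\psi^*$ almost surely.*

*(b) Suppose $\psi$ is polyhedral or curved. For every $t_0$ above a threshold that depends on the MOMDP, with probability at least $1-1/t_0$,*
$$t\psi^*-Y_t\le150\sqrt t\,(\log_2t)^2\quad\text{for all }t\ge t_0 .$$

Section 5 defines $\sigma^*$ and Section 6 proves the theorem. The guarantee concerns realized rewards. It also implies one for the discounted criterion of Yu *et al.* [2023], although $\sigma^*$ does not depend on the discount factor.

**Corollary 1.** *In the setting of Theorem 1(b), let $J_\gamma=(1-\gamma)\sum_t\gamma^tr_t$. As $\gamma\to1$,*
$$\psi(\mathbb E_{\sigma^*}J_\gamma)\ge\mathbb E_{\sigma^*}\psi(J_\gamma)\ge\sup_\pi\psi(\mathbb E_\pi J_\gamma)-O\Big(\sqrt{1-\gamma}\,\log^2\tfrac1{1-\gamma}\Big).$$

*Proof.* The identity $J_\gamma=\sum_{t\ge1}(1-\gamma)^2t\gamma^{t-1}x_t$ writes $J_\gamma$ as a convex combination of the $x_t$. Lemma 1(b) then gives $\psi(\mathbb E_\pi J_\gamma)\le\psi^*+C(1-\gamma)$. Concavity gives
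$$\mathbb E\psi(J_\gamma)\ge\psi^*-(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}\,\mathbb E[t\psi^*-Y_t].$$
The regret never exceeds $t$, so under $\sigma^*$ its expectation is $O(\sqrt t\log^2t)$. Summing gives the second inequality. The first is Jensen's. □

## 5 Proposed Policy

The policy $\sigma^*$ has a fixed list $\sigma_0,\sigma_1,\dots$ of deterministic augmented policies, called *controllers*. A rule that we call the *ratchet* selects the controller in charge.

**Ratchet** Think of $(Y_t+G)/t$, with a bonus $G>0$, as an aspiration level. We cut its range into cells and label them cyclically with controllers. The level falls while the controller in charge earns less than it. It cannot fall through a cell whose controller earns more.

We use two bonuses. A small one, $B$, keeps the regret low once it is low. A large one, $F$, makes up for losses incurred before a good controller was available. Only a sparse set of its cells is active, so it costs little when there is nothing to make up.

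Formally, *epoch* $j\ge1$ consists of the times $T\le t<2T$, where $T=2^j$. Its parameters are
$$N_j=j,\qquad h_j=j\,2^{j/2},\qquad B_j=112N_jh_j,\qquad Q_j=\lfloor F_j/(8h_j)\rfloor-1 .$$
Here $F_1=B_1$, and $F_{j+1}=\frac43F_j$ if this value is at least $B_{j+1}$. Otherwise $F_{j+1}=\max\{2^{j+1},B_{j+1}\}$, and epoch $j+1$ is called a *restart*. Epoch 1 also counts as a restart. We drop the index $j$ within an epoch. Since $F\ge B$, we have $Q\ge13N$.

For $T\le t\le2T$, the aspiration level measured in cells is
$$Z^G_t=\frac Th\cdot\frac{Y_t+G}t.\tag{3}$$
At time $t$, the policy $\sigma^*$ follows the controller with index
$$\nu_t=\begin{cases}\lfloor Z_t^F\rfloor\bmod Q&\text{if this residue is less than }N,\\ \lfloor Z_t^B\rfloor\bmod N&\text{otherwise.}\end{cases}\tag{4}$$
At times 0 and 1, it plays a fixed action. The list enumerates the following three countable families.

**Schedules** A schedule is a finite sequence $\pi_0,\dots,\pi_{\ell-1}$ of maps $\mathcal S\to\mathcal A$. It plays $\pi_{t\bmod\ell}(s_t)$.

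**Trackers** If $\psi$ is polyhedral, let $\mathbb F$ be the countable field generated by the entries of the $\omega_i$. Otherwise let $\mathbb F=\mathbb Q$. A *design* consists of:

- maps $\pi_1,\dots,\pi_K:\mathcal S\to\mathcal A$ and an integer $m\ge1$;
- a matrix $\Pi\in\mathbb F^{d\times D}$, where $d\ge0$;
- $\hat q\in\mathbb Q^K$ and $\hat\Lambda\in\mathbb Q^{K\times d}$ such that $\hat q+\hat\Lambda f\in\Delta_K$ for all $f\in[-1,1]^d$.

Let $L=\lceil\sqrt T\rceil$. The tracker with this design and *target* $c\in\mathbb R^d$ computes
$$e_t=\Pi R_t-tc,\qquad q^t=\hat q+\hat\Lambda\sin\!\big(e_t/(mL)\big),$$
where the sine acts coordinatewise. It plays $\pi_{k_t}(s_t)$, where $k_t$ is the least $k$ with $q^t_1+\dots+q^t_k>(t\bmod L)/L$. The list contains all trackers with rational targets.

**Decoders** A decoder reads the leading digits of its target from $x_t$ and guesses the next few. It is specified by a design, an integer $M\ge1$, a vector $o\in\{0,\dots,M^2-1\}^D$, and a choice of $G=B$ or $G=F$. Let $\zeta=\sqrt{G/T}$. The decoder rounds $x_t$ coordinatewise to the nearest point $\hat x_t$ of $(\zeta/M)(o+M^2\mathbb Z^D)$, breaking ties downward. It then acts as the tracker with target $\Pi\hat x_t$.

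## 6 Theoretical Results

An event about epoch $j$ holds *with overwhelming probability* (w.o.p.) if, for some $\kappa>0$ and all large $j$, it fails with probability at most $e^{-\kappa j^2}$. The Azuma–Hoeffding inequality and a union bound give the following fact.

> **(A)** Fix $\varepsilon>0$ and martingale differences bounded by a constant. W.o.p., their sum over every subinterval of $[0,2T]$ has norm at most $\varepsilon h$, and their sum over every such interval of length $L$ has norm at most $\varepsilon L$.

### Why is one good controller enough?

We first show that falling through a cell requires a poor run inside it.

**Lemma 2.** *Define $Z=Z^G$ by (3), for any $h\ge1$ and $G\ge0$. Let $\theta'\le1$, and let $i$ be an integer with $i+1\le\min\{Z_T,\theta'T/h\}$. Suppose $v\le2T$ is the first time with $Z_v<i$. Then there is $u\in(T,v]$ such that $\lfloor Z_t\rfloor=i$ for $u\le t<v$, and*
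$$Y_v<Y_u+\theta'(v-u)-(h-1).$$

*Proof.* Let $u-1$ be the last time before $v$ with $Z\ge i+1$. Put $a=(i+1)h/T\le\theta'$, so that $Y_u+G\ge Y_{u-1}+G\ge a(u-1)$. If the displayed inequality failed, we would have
$$Y_v+G\ge a(v-1)-h+1\ge av-h\ge ihv/T .$$
This contradicts $Z_v<i$. □

Fix $\theta\le1$ and let $X_t=\theta t-Y_t$. On a given trajectory, call $\nu<N$ a *$G$-shield* of the epoch if
$$Y_v\ge Y_u+\Big(\theta-\frac G{24T}\Big)(v-u)-(h-1)\tag{5}$$
for all $T\le u\le v\le2T$ such that $\nu_t=\nu$ and $X_t\le2G$ throughout $[u,v)$.

**Lemma 3.** *Let $G\in\{B,F\}$. If the epoch has a $G$-shield $\nu$ and $X_T\le G$, then $X_t\le\frac43G$ for all $t\in[T,2T]$.*

*Proof.* Put $\Theta=\theta T/h$ and $\Theta'=\Theta-G/(24h)$. We have $X_t=G+(\Theta-Z^G_t)ht/T$. Hence $Z_T^G\ge\Theta$, and
$$Z_t^G\ge\Theta'-G/(8h)\quad\Longrightarrow\quad X_t\le\tfrac43G.\tag{6}$$
Call an integer $i$ *admissible* if $\Theta'-G/(8h)\le i\le\Theta'-1$. Lemma 2, (5) and (6) give:

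$(*)$ Before $Z^G$ first drops below an admissible $i$, there is a time with $\lfloor Z_t^G\rfloor=i$ and $\nu_t\ne\nu$.

*Case $G=F$.* Since $F/(8h)\ge Q+1$, some admissible $i$ is congruent to $\nu$ modulo $Q$. By (4), $\lfloor Z_t^F\rfloor=i$ implies $\nu_t=\nu$. So $Z^F$ never drops below $i$, and (6) applies.

*Case $G=B$.* Let $i_0$ be the largest integer at most $\Theta'-1$ that is congruent to $\nu$ modulo $N$. Since $B/(8h)=14N$, the integers $i_l=i_0-2Nl$ are admissible for $l=0,\dots,6$. By (6), it suffices to show that $Z^B$ never drops below $i_6$.

Suppose it does. For each $l$, $(*)$ gives a time $t_l$ with $\lfloor Z^B_{t_l}\rfloor=i_l$ at which the first branch of (4) applies. The time $t_l$ precedes the first drop below $i_l$, so $t_0<\dots<t_6$.

The difference $Z_t^F-Z_t^B=(F-B)T/(ht)$ is nonincreasing in $t$. Therefore $Z^F_{t_l}-Z^F_{t_{l+1}}>2N-1\ge N$. The seven values $Z^F_{t_l}$ thus lie in seven distinct intervals $[kQ,kQ+N)$ with $k\in\mathbb Z$, so
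$$Z^F_{t_0}-Z^F_{t_6}>6Q-N .$$
On the other hand, $Z^F-Z^B$ decreases by at most $F/(2h)<4(Q+2)$ over the epoch, so
$$Z^F_{t_0}-Z^F_{t_6}<12N+1+4(Q+2).$$
Together these give $2Q<13N+9$, which contradicts $Q\ge13N$. □

**Lemma 4.** *Suppose that w.o.p. epoch $j$ has a $B_j$-shield and an $F_j$-shield. Then for all large $t_0$, with probability at least $1-1/t_0$, we have $X_t\le150\sqrt t(\log_2t)^2$ for all $t\ge t_0$. In particular, $\liminf_t\psi(x_t)\ge\theta$ almost surely.*

*Proof.* A restart $J$ is followed by another one no later than $7J$. Otherwise we would have $(4/3)^{6J}F_J\ge B_{7J}\ge8^JB_J$. This is impossible, because $F_J\le2^{J/2}B_J$ and $(4/3)^6\sqrt2<8$.

Suppose that all epochs from $j_0$ on have both shields. There are consecutive restarts with $j_0\le J<J'\le49j_0$. Trivially $X_{2^J}\le2^J\le F_J$. Applying Lemma 3 with $G=F$ in epochs $J,\dots,J'-1$ gives
$$X_{2^{J'}}\le\tfrac43F_{J'-1}<B_{J'}.$$
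Since $B_{j+1}\ge\frac43B_j$, Lemma 3 with $G=B$ now applies inductively in every epoch $j\ge J'$. In these epochs, $X_t\le\frac43B_j\le150\sqrt t(\log_2t)^2$.

Take $j_0=\lfloor(\log_2t_0)/49\rfloor$. The probability that a shield is missing is at most $\sum_{j\ge j_0}e^{-\kappa j^2}$, which is below $1/t_0$ for large $t_0$. □

### Can a fixed controller follow a gain exactly?

A tracker only has rational approximations of the right mixing proportions. Its feedback prevents this error from accumulating.

Take $\pi_k$, $g_k$ and $q$ from Lemma 1(a). Let $\mathcal H$ be the affine hull of the $g_k$, with direction space $\mathcal H_0$ and dimension $d$. Since $q$ is positive, $\mu^*$ lies in the relative interior of $\operatorname{conv}\{g_k\}\subseteq\mathcal V$.

**Lemma 5.** *Let $\Pi\in\mathbb F^{d\times D}$ map $\mathcal H$ bijectively onto $\mathbb R^d$, with inverse $c\mapsto y(c)$. There are a design and a neighborhood $\mathcal U$ of $\Pi\mu^*$, with $y(\mathcal U)\subseteq\mathcal V$, such that the following holds under any policy and for any deterministic targets $c_j\in\mathcal U$. W.o.p., every interval $[u,v)$ of epoch $j$ on which the actions agree with the tracker of target $c_j$ satisfies*
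$$Y_v\ge Y_u+(v-u)\,\psi(y(c_j))-(h-1).$$

*Proof.* **Design.** Let $\Gamma$ be the matrix with columns $\Pi g_k$, so that $\Gamma q=\Pi\mu^*$. It maps the zero-sum vectors onto $\mathbb R^d$. Hence $\Gamma\Lambda=I$ for some $\Lambda$ with zero column sums. Choose $\eta>0$ such that $q+\eta\Lambda f$ is positive for all $f\in[-1,1]^d$.

Approximate $q$ and $\eta\Lambda$ by rational $\hat q$ and $\hat\Lambda$ with the same column sums. For a close approximation and a small bounded $\mathcal U$, we obtain a valid design with $y(\mathcal U)\subseteq\mathcal V$ and
$$\|\Gamma(\hat q+\hat\Lambda f)-c-\eta f\|\le\eta/8\quad\text{for all }f\in[-1,1]^d,\ c\in\mathcal U.\tag{7}$$
Write $c=c_j$. In one step, $e_t$ moves by at most $C_1$. Each partial sum of $q^t$ therefore moves by at most $C_2/(mL)$. The constants $C_1,\dots,C_4$ in this proof do not depend on $m$ or $c$. We take $m>\max\{C_1,C_2\}$ and enlarge it below.

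**Switches.** A *block* is an interval $[lL,(l+1)L)$ with $l$ an integer. Within a block, $(t\bmod L)/L$ grows faster than any partial sum of $q^t$. So $k_t$ is nondecreasing and has at most $K$ constant runs in the block. In a complete block starting at $t$, the index $k$ is selected $Lq^t_k$ times, up to an error of $2+2C_2L/m$.

Let $b_k$ be the bias of $\pi_k$. By (1), the vectors
$$\xi_t=\mathbf 1\{a_t=\pi_{k_t}(s_t)\}\,\big(r_t+b_{k_t}(s_{t+1})-b_{k_t}(s_t)-g_{k_t}\big)$$
are bounded martingale differences. We work on the event (A) for a small $\varepsilon$. Let $[u,v)$ be an interval of agreement. The bias terms telescope on each constant run, so
$$\Big\|R_v-R_u-\sum_{t=u}^{v-1}g_{k_t}\Big\|\le\Big\|\sum_{t=u}^{v-1}\xi_t\Big\|+C_3\Big(\frac{v-u}L+2\Big).\tag{8}$$

**Confinement.** Apply (8) to a complete block $[t,t+L)\subseteq[u,v)$. With the counts above, it gives
$$\|e_{t+L}-e_t-L(\Gamma q^t-c)\|\le C_4(1+L/m+\varepsilon L).$$
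This is at most $\eta L/8$ if $m$ is large, $\varepsilon$ is small and $j$ is large. Fix such an $m$. By (7),
$$\big\|e_{t+L}-e_t-\eta L\sin(e_t/(mL))\big\|\le\eta L/4 .$$
So a coordinate of $e$ decreases over every block at whose start its sine is at most $-1/2$. The values with this property form intervals of length $2\pi mL/3$ that recur with period $2\pi mL$. A block moves the coordinate by at most $C_1L$, which is less than that length. Observed at block boundaries, the coordinate therefore cannot cross such an interval upward.

Likewise, it cannot cross downward an interval where the sine is at least $1/2$. Adding the incomplete blocks at both ends gives
$$\|e_v-e_u\|\le(4\pi m+2C_1)L.\tag{9}$$

**Conclusion.** The vector $\delta=\sum_{t=u}^{v-1}(g_{k_t}-y(c))$ lies in $\mathcal H_0$, where $\Pi$ is injective. Moreover,
$$\Pi\delta=e_v-e_u-\Pi\Big(R_v-R_u-\sum_{t=u}^{v-1}g_{k_t}\Big).$$
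Since $(v-u)/L\le L$, (8) and (9) bound $\|\Pi\delta\|$, and hence $\|\delta\|$, by a constant times $L+\varepsilon h$. Using (8) again,
$$\|R_v-R_u-(v-u)y(c)\|\le C_5(L+\varepsilon h),$$
where $C_5$ does not depend on $\varepsilon$. Choose $\varepsilon\le1/(2C_5)$. As $L/h\to0$, the right side is at most $h-1$ for large $j$. Now apply (2). □

### Does the list always contain a shield?

*Proof of Theorem 1.* Any fixed finite set of controllers has indices below $N_j$ for large $j$. By Lemma 4, it suffices to find shields in such a set.

**(a)** Fix $\theta<\psi^*$. Let the rows of $\Pi$ be coordinate functionals that form a basis of the dual of $\mathcal H_0$. Choose a rational $c\in\mathcal U$ so close to $\Pi\mu^*$ that $\psi(y(c))\ge\theta$. By Lemma 5, the tracker with target $c$ is w.o.p. a shield for both bonuses. Hence $\liminf\psi(x_t)\ge\theta$ almost surely. Let $\theta\uparrow\psi^*$ along a sequence, and use Lemma 1(b) for the upper limit.

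**(b), polyhedral case.** Let $\theta=\psi^*$ and $I=\{i:\omega_i\cdot\mu^*=\psi^*\}$. Among the functionals $\omega_i-\omega_{i'}$ with $i,i'\in I$, choose a maximal family that is linearly independent on $\mathcal H_0$. Complete it with coordinate functionals to a basis of the dual of $\mathcal H_0$, and use this basis as the rows of $\Pi$.

The entries of $\Pi\mu^*$ in the first group of rows are zero. So there are rational targets $c\in\mathcal U$, arbitrarily close to $\Pi\mu^*$, whose entries in this group are also zero. For such a $c$, the vector $\delta=y(c)-\mu^*\in\mathcal H_0$ is annihilated by all the differences $\omega_i-\omega_{i'}$ with $i,i'\in I$.

If $\delta$ is small, both points $\mu^*\pm\delta$ belong to $\mathcal V$, and $\psi(\mu^*\pm\delta)=\psi^*\pm\omega_i\cdot\delta$ for any $i\in I$. The optimality of $\mu^*$ forces $\omega_i\cdot\delta=0$. Thus $\psi(y(c))=\psi^*$, and Lemma 5 provides both shields.

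**(b), curved case.** Let $\theta=\psi^*$, take $\Pi$ as in (a), and fix $G\in\{B,F\}$. Restarts occur infinitely often, so $G\le T$ for large $j$, that is, $\zeta\le1$. For some $\kappa_0>0$,
$$\psi(y)\le\psi^*+\lambda^*\cdot(y-\mu^*)-\kappa_0\|y-\mu^*\|^2\quad\text{on }[0,1]^D.$$
By Lemma 1(b) and (A), w.o.p. $\lambda^*\cdot(R_t-t\mu^*)\le h\le G$ throughout the epoch. On this event, $X_t\le2G$ implies $\kappa_0t\|x_t-\mu^*\|^2\le3G$. Hence $\|x_t-\mu^*\|\le C\zeta$ with $C=\sqrt{3/\kappa_0}$.

Take $M>2(C+1)$. Put $\hat x=(\zeta/M)\lfloor M\mu^*/\zeta\rfloor$, and let $o$ be the residue of $\lfloor M\mu^*/\zeta\rfloor$ modulo $M^2$. The lattice of the corresponding decoder contains $\hat x$ and has spacing $M\zeta$. Whenever $X_t\le2G$, we have $\|x_t-\hat x\|\le(C+1)\zeta<M\zeta/2$. The decoder then acts as the tracker with the deterministic target $c_j=\Pi\hat x$.

Since $\|\hat x-\mu^*\|\le\zeta/M$, a large $M$ gives $c_j\in\mathcal U$ and $\|y(c_j)-\mu^*\|\le C'\zeta/M$. The gradient $\lambda^*$ vanishes on $\mathcal H_0$, because $\mu^*$ is a relatively interior maximizer. Taylor's formula yields
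$$\psi(y(c_j))\ge\psi^*-C''\zeta^2/M^2\ge\psi^*-G/(24T)$$
for a large $M$ that does not depend on $j$. By Lemma 5, this decoder is w.o.p. a $G$-shield. Only $2M^{2D}$ decoders are used over all epochs. □

### What happens under partial observability?

Suppose the environment is a MOMDP on a finite hidden state space. The agent observes its rewards and a function $s_t\in\mathcal S$ of the hidden state. Noisy observations are covered by including them in the hidden state.

**Theorem 2.** *Let $\pi$ be a stationary stochastic policy on $\mathcal S$ under which the hidden chain is unichain, with gain $g$. Then under $\sigma^*$, $\liminf_t\psi(x_t)\ge\psi(g)$ almost surely.*

*Proof.* For a schedule of length $\ell$, let $V_i(z)$ be the expected reward of steps $i,\dots,\ell-1$ from hidden state $z$, with $V_\ell=0$. Draw all the actions $\pi_i(s)$ independently from $\pi(\cdot|s)$. Running this random schedule once has the same law as running $\pi$ for $\ell$ steps. By the ergodic theorem and Jensen's inequality, $\mathbb E\sum_z\|V_0(z)/\ell-g\|\to0$ as $\ell\to\infty$. So for each $\varepsilon>0$, some schedule has $\|V_0(z)/\ell-g\|\le\varepsilon$ for all $z$.

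Fix this schedule. With $z_t$ the hidden state and $i=t\bmod\ell$, the vectors
$$\mathbf 1\{a_t=\pi_i(s_t)\}\big(r_t+V_{i+1}(z_{t+1})-V_i(z_t)\big)$$
are bounded martingale differences. Over a complete period in which the schedule is followed, they sum to the collected reward minus $V_0$ at the starting state. By (A), w.o.p. every interval on which the schedule is in charge satisfies
$$\|R_v-R_u-(v-u)g\|\le\varepsilon(v-u)+2\ell+h/2 .$$
By (2), the schedule is a shield for both bonuses with $\theta=\psi(g)-\varepsilon$. Lemmas 2–4 make no assumption on the dynamics, so Lemma 4 applies. Let $\varepsilon\to0$. □

### What does the lack of memory cost?

Let $D=1$, $\psi(y)=y$, $|\mathcal A|\ge2$ and $N=|\mathcal A|^{|\mathcal S|}$. Write $\mathrm{Reg}_n=n\psi^*-\mathbb ER_n$. A weakly communicating MDP has *span at most $H$* if its optimality equation
$$\psi^*+b(s)=\max_a\Big[\bar r(s,a)+\sum_{s'}P(s'|s,a)b(s')\Big]$$
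has a solution with $\max b-\min b\le H$.

**Theorem 3.** *(a) For all $n\ge2$ and $H\ge0$, some deterministic augmented policy has*
$$\mathrm{Reg}_n\le C(1+H)\sqrt{Nn\ln n}$$
*in every MDP of span at most $H$, where $C$ is an absolute constant.*

*(b) There is a finite family of MDPs of span zero, indexed by $f$, with two fixed members $f_1,f_2$, such that every randomized augmented policy satisfies*
$$\mathrm{Reg}_n(f_1)+\mathrm{Reg}_n(f_2)\ge\frac{\sqrt n}6,\qquad\max_f\mathrm{Reg}_n(f)\ge c_\alpha\min\big\{n,\sqrt{N^{1-\alpha}n}\big\}$$
*for all $n\ge1$ and $\alpha\in(0,1)$. The constant $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* **(a)** Let $V=(1+H)^2\ln n$ and $B_0=1$. For $j\ge0$ and $T=2^j$, set
$$\varepsilon_j=\sqrt{NV/T},\qquad h_j=\sqrt{VT/N}+H+1,\qquad B_{j+1}=B_j+2T\varepsilon_j+2(N+1)h_j .$$
Number the deterministic stationary policies from $0$ to $N-1$. In epoch $j$, follow policy number $\lfloor Z_t^{B_j}\rfloor\bmod N$.

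Let $\nu$ be the number of a policy that is greedy for $b$. On an interval where it is in charge, $R_v-R_u\ge\psi^*(v-u)-H+\sum_{t=u}^{v-1}\xi_t$. Here the $\xi_t$ are martingale differences defined as in Lemma 5, with conditional range at most $1+H$. By Azuma–Hoeffding, their sum is below $-\varepsilon_j(v-u)-\sqrt{VT/N}$ with probability at most $e^{-8V/(1+H)^2}=n^{-8}$. Thus, with probability at least $1-1/n$, all such intervals within an epoch and before time $n$ satisfy
$$R_v\ge R_u+(\psi^*-\varepsilon_j)(v-u)-(h_j-1).$$

Suppose $T\psi^*-R_T\le B_j$, which holds for $j=0$. Apply Lemma 2 with $\theta'=\psi^*-\varepsilon_j$ and the largest $i\equiv\nu\pmod N$ such that $i+1\le\theta'T/h_j$. It shows that $Z^{B_j}$ never drops below $i$. Hence $t\psi^*-R_t\le B_{j+1}$ for $T\le t\le\min\{2T,n\}$.

By induction, $\mathrm{Reg}_n=O(\sqrt{NVn}+N(1+H)\ln n)$. The first term dominates if $N\ln n\le n$. Otherwise the claim follows from $\mathrm{Reg}_n\le n$.

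**(b)** For $f:\mathcal S\to\mathcal A$, let the states be independent and uniform. Let the reward be Bernoulli with mean $3/4$ if $a=f(s)$ and $1/4$ otherwise. For a policy $\sigma$, the error probability given $R_t=r$ is
$$\epsilon_f(t,r)=1-\frac1{|\mathcal S|}\sum_s\sigma(f(s)\mid s,t,r).$$
Let $\rho_t$ be the law of $R_t$, and let $\bar\epsilon_t=\mathbb E\,\epsilon_f(t,R_t)$. Then $\sum_{t<n}\bar\epsilon_t=2\,\mathrm{Reg}_n(f)$.

*A policy with small regret cannot concentrate $R_t$.* Let $\beta$ be the Bernoulli$(3/4)$ law, and let $\delta_0,\delta_1$ be point masses. Then
$$\rho_{t+1}=\rho_t*\beta+\tfrac12\big(\epsilon_f(t,\cdot)\rho_t\big)*(\delta_0-\delta_1).$$
The binomial law $\beta^{*i}$ is unimodal. By Fourier inversion, its atoms are at most $\min\{1,3/(2\sqrt i)\}\le2/\sqrt{i+1}$. Therefore $\|(\delta_0-\delta_1)*\beta^{*i}\|_1\le4/\sqrt{i+1}$. Iterating the recursion bounds the total variation distance, for $\ell\le t$:
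$$d_{TV}(\rho_t,\rho_{t-\ell}*\beta^{*\ell})\le\sum_{i<\ell}\frac{\bar\epsilon_{t-1-i}}{\sqrt{i+1}}.\tag{10}$$
For a fixed $\ell$, the right sides sum over $\ell\le t<n$ to at most $4\sqrt\ell\,\mathrm{Reg}_n(f)$. For $\ell=t$, they sum over $t<n$ to at most $4\sqrt n\,\mathrm{Reg}_n(f)$.

*First bound.* Let $f_1,f_2$ be two different constant maps, so that $\epsilon_{f_1}+\epsilon_{f_2}\ge1$. Integrate this inequality against $\beta^{*t}$, apply (10) with $\ell=t$, and sum over $t<n$. We obtain
$$n\le(2+4\sqrt n)\big(\mathrm{Reg}_n(f_1)+\mathrm{Reg}_n(f_2)\big),$$
which gives the first bound.

*Second bound.* Choose $\eta\in(0,1/4)$ with $H_2(2\eta)+2\eta\le\alpha$, where $H_2$ is the binary entropy. If $\epsilon_f(t,r)<\eta$, then $f$ differs in fewer than $2\eta|\mathcal S|$ states from a fixed choice of most likely actions of $\sigma$ at $(t,r)$. By the entropy bound on Hamming balls, at most $N^\alpha$ maps $f$ have this property.

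Let $W=\sqrt n+\max_f\mathrm{Reg}_n(f)$ and
$$E_{f,t}=\{r\in\mathbb Z:\ \epsilon_f(t,r)<\eta,\ |r-3t/4|\le8W\}.$$
The average of $|E_{f,t}|$ over $f$ is at most $17W/N^{1-\alpha}$. Also $\mathbb E|R_t-3t/4|\le\sqrt n/2+\mathrm{Reg}_n(f)\le W$. Markov's inequality thus gives $\rho_t(E_{f,t})\ge7/8-\bar\epsilon_t/\eta$.

Take $\ell=\lfloor(n/(32W))^2\rfloor\le n/2$. The atoms of $\rho_{t-\ell}*\beta^{*\ell}$ are at most $64W/n$. Apply (10) to the set $E_{f,t}$, and average over $f$ and over $\ell\le t<n$:
$$\frac78-\frac{4W}{\eta n}\le\frac{1088\,W^2}{N^{1-\alpha}n}+\frac14 .$$
So either $W\ge\eta n/32$ or $W^2\ge N^{1-\alpha}n/2176$. Finally, the first bound gives $W\le13\max_f\mathrm{Reg}_n(f)$. □

Giving every user the same reward extends (b) to every polyhedral SWF. For these SWFs, the rate of Theorem 1(b) is therefore optimal among augmented policies up to the logarithmic factor, already on two fixed two-armed bandits. For one state, (a) is within a factor $O(\sqrt{\ln n})$ of the minimax regret $\Theta(\sqrt{|\mathcal A|n})$ of unrestricted algorithms, for $n\ge|\mathcal A|$ (see Auer *et al.* [2002] for the lower bound).

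### Is the clock needed?

Consider a policy that depends only on $x_t$ and does so continuously, as a softmax network would. Run it in the two one-state environments $f_1$ and $f_2$. If it were optimal in both, $x_t$ would tend to $3/4$ in both. By continuity, it would have to play each of two different actions with probability one at $x=3/4$. Such a policy therefore cannot be universal.

## 7 Conclusion

We showed that the cumulated reward and a clock are a sufficient memory for asymptotically optimal fair RL in finite weakly communicating environments. For polyhedral and curved SWFs, one deterministic policy achieves regret $O(\sqrt t\log^2t)$ in all of them after a burn-in.

This result describes what state-augmented policies can express. It does not replace training in large problems: our burn-in is not explicit, and Theorem 3 shows that exponential dependence on the number of states is unavoidable. We leave open whether the same rate holds for every Lipschitz concave SWF, and what the minimax regret of augmented policies is with several users.
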